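# The Networks That Beat Certainty Equivalence in Team-Optimal Control of Mean-Field Coupled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ mean-field coupled Markov chains that does not communicate is known to lose $\mathcal O(1/\sqrt n)$ relative to mean-field sharing. This paper asks which networks reduce that loss. For every directed graph $G$ describing who observes whom, the worst-case loss over Lipschitz models is shown to be of exact order $\rho(G)/n$, where $\rho(G)$ is an explicit index. The same holds relative to centralized control. Consequently, the rate $1/\sqrt n$ can be improved in all models if and only if all but $o(n)$ agents observe one another and the remaining agents miss few of them, in a precise sense. In one fixed two-state model, the certainty equivalent strategy is exactly optimal on every incomplete regular network. There, observing all agents but one is worth nothing, while observing all of them is worth $\Theta(1/\sqrt n)$.

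## I. Introduction

### A. Motivation

In a mean-field team, homogeneous agents minimize a common cost and interact through the empirical distribution of their states. The optimal strategy when this distribution is shared is derived in [2]. Arabneydi and Aghdam [1] point out that such sharing needs a connected network, which may be too expensive. They prove that a certainty equivalent strategy, which needs no network, loses only $\mathcal O(1/\sqrt n)$. A designer who can afford some links then faces a question that lies between the two papers: how much of this loss does a given network recover?

One might expect the loss to be proportional to the error with which agents can estimate the mean-field. This turns out to be false. An agent that misses a single state knows the mean-field to within $\mathcal O(1/n)$, yet a team of such agents may gain nothing. To exploit a fluctuation, the agents must react to it together, and their occasional disagreements can cost as much as the fluctuation is worth.

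Most available bounds concern the extreme information structures. Rates of order $1/\sqrt n$ relative to centralized control appear in [3], [4], and the rate $1/n$ is proved in [5] for diffusions with smooth convex costs. In [6], the distributions of some sub-populations are shared with everyone. Among works on intermediate structures, [7] obtains a loss $\tilde{\mathcal O}(1/\sqrt k)$ from samples of $k$ agents when the interaction passes through a global agent. In [8], agents estimate the mean-field over a network, and the analysis assumes that the estimates are exact. In [9], observation radius is traded against delay in static quadratic teams. In contrast to these works, we give matching upper and lower bounds for each individual graph and each $n$, with no convexity assumption. We are not aware of an earlier result of this kind for mean-field teams.

Several ideas come from other areas. Measuring an information graph by its worst-case performance goes back to [10]. In [11], deleting $n-1$ links from a complete graph is shown to ruin the price of anarchy of valid utility games; that result concerns worst equilibria, whereas ours concerns optimal strategies. The distinction between almost complete knowledge and common knowledge is classical [12], [13], and the need to agree on one of several optimal mean-field policies is noted in [1], [14]. Our upper bound uses rounding to a randomly shifted grid, as in replicable learning [15]. Our lower bounds use the influence of a set of variables on a Boolean function [16].

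Section II states the problem, Section III solves it, and Section IV concludes. Two proofs are deferred to the Appendix.

### B. Notation

We write $\mathbb N_n=\{1,\dots,n\}$, and $\|\cdot\|$ is the $\ell_1$ norm. For a finite set $\mathcal X$, the probability row vectors form $\Delta(\mathcal X)$, the empirical distributions of $n$ points form $\mathcal M_n$, and $e_x$ is the point mass at $x$. For a kernel $\gamma$, put $(q\otimes\gamma)(x,u)=q(x)\gamma(u|x)$. We set $\operatorname{sgn}0=1$. The letter $C$ denotes constants that depend only on the number $K$ in Assumption 1, and $\asymp$ denotes equality up to such constant factors.

## II. Problem Formulation

The dynamics and cost are those of [1]. Agent $i\in\mathbb N_n$, $n\ge2$, has state $x^i_t\in\mathcal X$ and action $u^i_t\in\mathcal U$ at time $t\in\mathbb N_T$. The initial states are i.i.d., and the mean-field is $m_t=\frac1n\sum_ie_{x^i_t}$. Given the past and the current actions, the next states are independent with laws $P_t(\cdot|x^i_t,u^i_t,m_t)$. A strategy $\mathbf g$ has cost
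$$J(\mathbf g)=\mathbb E\Big[\sum_{t=1}^T\frac1n\sum_{i=1}^n\ell_t(x^i_t,u^i_t,m_t)\Big].$$

Let $J^*$ be the optimal cost under mean-field sharing, $u^i_t=g_t(x^i_t,m_t)$. Let $J^c\le J^*$ be the optimal cost of a central controller that observes all states and chooses all actions.

A *network* $G$, known to all agents, assigns to each agent $i$ the set $N_i\ni i$ of agents that it observes. Its *blind set* is $B_i=\mathbb N_n\setminus N_i$. The network is *complete* if all blind sets are empty. Admissible strategies have the form
$$u^i_t=g^i_t\big((x^j_{1:t})_{j\in N_i},\,\omega\big),$$
where $\omega$ is a common random seed, independent of the initial states and the noise. Thus agents may use different laws, memory and shared randomness. Let $J_G$ be the infimum of $J(\mathbf g)$ over these strategies.

**Problem 1.** For each network $G$, determine up to constant factors the largest value of $J_G-J^*$ over models with Lipschitz data.

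## III. Main Results

**Assumption 1.** For a fixed $K\ge2$, we have $|\mathcal X|,|\mathcal U|,T\le K$ and $0\le\ell_t\le K$. Moreover, for all $t,x,u$ and $z,z'\in\Delta(\mathcal X)$,
$$\|P_t(\cdot|x,u,z)-P_t(\cdot|x,u,z')\|\le K\|z-z'\|,\qquad|\ell_t(x,u,z)-\ell_t(x,u,z')|\le K\|z-z'\|.$$

Every model covered by [1] satisfies this for some $K$. Taking suprema over all models that satisfy Assumption 1, define
$$\epsilon(G)=\sup\,(J_G-J^*),\qquad\epsilon^c(G)=\sup\,(J_G-J^c).$$

For $r\in(0,\infty]$, let
$$\Phi(r)=\min_{A\subseteq\mathbb N_n}\Big\{|A|+\sum_{i=1}^n\min\big(r,\sqrt{|B_i\setminus A|}\big)\Big\}.\tag{1}$$
The *index* $\rho=\rho(G)$ of an incomplete network is the positive solution of
$$\Phi(\rho)=\rho^2.$$
The complete network has index $0$.

The definition balances three losses. Disregarding the states of a set $A$ of $r^2$ agents costs about $r/n$. Rounding the mean-field to a grid of width $r/n$ costs the same. Finally, an agent that misses $b$ relevant states rounds differently from the others with probability about $\min(1,\sqrt b/r)$, and each such error costs $1/n$.

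**Lemma 1.** *Let $G$ be incomplete, and let $\nu$ be the size of a maximum matching in the bipartite graph $\{(i,j):j\in B_i\}$. Then $\Phi(r)/r$ is nonincreasing, $\rho$ is well defined, and*
$$1\le\sqrt\nu\le\rho\le\min(\nu,\sqrt n),\qquad\rho^2\le\Phi(\infty).$$

*Proof.* By (1), $\Phi$ is continuous, positive and nondecreasing, $\Phi(r)/r$ is nonincreasing, and $\Phi\le n$. The number $\Phi(1)$ is the minimum size of a vertex cover of the bipartite graph, so it equals $\nu\ge1$ by König's theorem. Hence $\Phi(r)/r^2$ is strictly decreasing and equals $1$ at a point $\rho\in[1,\sqrt n]$. Finally, $\nu=\Phi(1)\le\Phi(\rho)\le\rho\,\Phi(1)$ and $\Phi(\rho)\le\Phi(\infty)$. ∎

We first prepare the upper bound. Let $V_t$ and $Q_t$ be the value and state-action value functions of the central controller. By symmetry, they depend only on the empirical distributions of states and of state-action pairs, respectively. For $q\in\mathcal M_n$, fix a kernel $\gamma^q_t$ such that $q\otimes\gamma^q_t$ is the state-action distribution of an optimal joint action. Thus $Q_t(q\otimes\gamma_t^q)=V_t(q)$.

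**Lemma 2.** *Let $\mu_t$ be the empirical state-action distribution under a strategy $\mathbf g$. For any $\mathcal M_n$-valued random variables $q_t$,*
$$J(\mathbf g)-J^c\le C\sum_{t=1}^T\mathbb E\big[\|m_t-q_t\|+\|\mu_t-m_t\otimes\gamma_t^{q_t}\|\big].$$

*Proof.* Suppose that altering one agent changes $V_{t+1}$ by at most $L_{t+1}/n$, where $L_{T+1}=0$. Consider two state-action configurations that differ in $k$ agents. Their mean-fields are within $2k/n$, so their per-step costs differ by at most $3Kk/n$. Their transitions can be coupled, agent by agent, so that on average at most $(1+K)k$ next states differ.

Hence altering one agent changes $Q_t$, and therefore $V_t$, by at most $L_t/n$, with $L_t=3K+(1+K)L_{t+1}$. Both functions are thus $C$-Lipschitz in the empirical distribution. By telescoping,
$$J(\mathbf g)-J^c=\sum_t\mathbb E\big[Q_t(\mu_t)-Q_t(q_t\otimes\gamma^{q_t}_t)+V_t(q_t)-V_t(m_t)\big],$$
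and the claim follows from the triangle inequality. ∎

Given $r\in[1,\infty]$ and a minimizer $A$ in (1), define
$$D=A\cup\{i:B_i\not\subseteq A\},\qquad S=\mathbb N_n\setminus D,\qquad b_i=|B_i\cap S|.$$
Each $i$ with $B_i\not\subseteq A$ contributes at least $1$ to (1). Therefore
$$|D|\le\Phi(r),\qquad\sum_i\min(r,\sqrt{b_i})\le\Phi(r),\qquad b_i=0\ \text{ for }i\in S.\tag{2}$$
We call $S$ the *core*. Its members all observe one another.

Suppose that $1\le\rho\le\sqrt n/2$, and take $r=\rho$, so that $|S|\ge3n/4$. The *core strategy* performs the following steps at each time $t$, with fresh independent randomness.

1. Tile $\mathbb R^{\mathcal X}$ by a uniformly shifted grid of cubes of side $\rho/n$. Let $R_t(p)$ be the point of $\mathcal M_n$ nearest to the center of the cube containing $p$, with a fixed rule for ties. For $p,p'\in\Delta(\mathcal X)$,
$$\|R_t(p)-p\|\le\frac{2K\rho}n,\qquad\mathbb P\big(R_t(p)\ne R_t(p')\big)\le\frac n\rho\|p-p'\|.\tag{3}$$
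The second inequality is a union bound over coordinates.

2. An agent with $b_i\le\rho^2$ computes the empirical distribution $\hat m^i_t$ of the states in $S\cap N_i$, a set of at least $n/2$ agents. It sets $q^i_t=R_t(\hat m^i_t)$. Other agents choose any fixed $q^i_t\in\mathcal M_n$. All core agents obtain $q_t:=R_t(m^S_t)$, where $m_t^S$ is the empirical distribution of the core.

3. Each $i\in D$ draws its action independently from $\gamma_t^{q^i_t}(\cdot|x^i_t)$.

4. Independently for each $x$, the $k$ core agents in state $x$ receive the points $(j-\xi)/k$, $j\in\mathbb N_k$, in uniformly random order, where $\xi$ is uniform on $[0,1]$. The unit interval is split into intervals of lengths $\gamma_t^{q_t}(u|x)$, and each agent plays the action whose interval contains its point.

In the last step, each action has law $\gamma_t^{q_t}(\cdot|x)$, and the number of agents playing $u$ is within $1$ of $k\gamma_t^{q_t}(u|x)$. Let $\mathcal E_t=\{i:q_t^i\ne q_t\}\subseteq D$ be the set of agents that disagree with the core. The next lemma shows that any fixed group of agents remains a representative sample of the core.

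**Lemma 3.** *For a deterministic set $B\subseteq\mathbb N_n$, let $\delta_t(B)=\sum_{j\in B}(e_{x^j_t}-m^S_t)$. Under the core strategy,*
$$\mathbb E\|\delta_t(B)\|\le C\sqrt{|B|}+2\sum_{t'<t}\mathbb E|B\cap\mathcal E_{t'}|.$$

*Proof.* See Appendix A. ∎

The lower bounds use the following models. Let $\mathcal X=\mathcal U=\{-1,1\}$ and $T=2$, with uniform initial states and $x^i_2=u^i_1$. Write $\bar m=m(1)-m(-1)$. For a $1$-Lipschitz function $\phi:[-1,1]\to[-1,1]$, set
$$\ell_1(x,u,m)=1-u\,\phi(\bar m),\qquad\ell_2(x,u,m)=1-x\,\bar m.$$
Assumption 1 holds with $K=2$. We call the case $\phi(y)=y$ the *voting model*. In it, an agent pays for disagreeing first with the population's initial opinions and then with its votes.

Drop the time index from $x^i_1$ and $u^i_1$. Put $s_A=\sum_{j\in A}x^j$, $s=s_{\mathbb N_n}$ and $\bar u=\frac1n\sum_iu^i$, and abbreviate $\phi(s/n)$ to $\phi$. The realized cost is $2-\bar u\phi-\bar u^2$. It is minimized when everyone plays $\operatorname{sgn}\phi$, so $J^*=J^c=1-\mathbb E|\phi|$ and
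$$J(\mathbf g)-J^*=\mathbb E[|\phi|-\bar u\phi]+\mathbb E[1-\bar u^2].\tag{4}$$

For $f:\{-1,1\}^n\to\{-1,1\}$, let the *influence* $I_B(f)$ be the probability that $f$ changes when the coordinates in $B$ are resampled. If $f_B$ is the conditional expectation of $f$ given the coordinates outside $B$, then
$$2I_B(f)=\mathbb E[1-f_B^2]=\mathbb E|f-f_B|.\tag{5}$$
By Jensen's inequality, $I_B(f)$ is nondecreasing in $B$.

**Lemma 4.** *For every $G$ and $\phi$, there is $f:\{-1,1\}^n\to\{-1,1\}$ such that*
$$J_G-J^*\ge\frac12\mathbb E[|\phi|-f\phi]+\frac1n\sum_iI_{B_i}(f).$$

*Proof.* Conditioning on $\omega$ shows that one of the finitely many deterministic strategies is optimal. Take the first such strategy in a fixed order, and let $f=\operatorname{sgn}\bar u$.

If $f\phi<0$, then $\bar u\phi\le0$. Hence $|\phi|-\bar u\phi\ge\frac12(|\phi|-f\phi)$ always. Also, $1-\bar u^2\ge1-|\bar u|=\frac2n|\{i:u^i\ne f\}|$. Resampling $B_i$ leaves $u^i$ unchanged, so $I_{B_i}(f)\le2\,\mathbb P(u^i\ne f)$. Substitute these bounds in (4). ∎

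**Lemma 5.** *Let $H_1,H_2,\dots$ be disjoint nonempty sets with union $A$. Let $\psi$ depend only on the coordinates outside $A$, with $|\psi|\le1$. For every $\{-1,1\}$-valued $f$ and every $\Lambda>0$,*
$$\mathbb E[f\psi s_A]\le2\Lambda\sum_l\sqrt{|H_l|}\,I_{H_l}(f)+\frac{\sqrt{3|A|}}\Lambda\,\mathbb E|\psi|.$$

*Proof.* Let $s_l'=s_{H_l}\mathbb 1(|s_{H_l}|\le\Lambda\sqrt{|H_l|})$ and $s_l''=s_{H_l}-s_l'$. Both have mean zero by symmetry. Since $s'_l$ is independent of $f_{H_l}\psi$, (5) gives
$$\mathbb E[f\psi s_l']=\mathbb E[(f-f_{H_l})\psi s_l']\le2\Lambda\sqrt{|H_l|}\,I_{H_l}(f).$$
From $\mathbb Es_{H_l}^4\le3|H_l|^2$ we get $\mathbb E(s_l'')^2\le3|H_l|/\Lambda^2$. The variables $s''_l$ and $\psi$ are mutually independent, so $\mathbb E|\psi\sum_ls_l''|\le\mathbb E|\psi|\cdot\sqrt{3|A|}/\Lambda$. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $n\ge2$ and every network $G$,*
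$$c\,\frac{\rho(G)}n\;\le\;\epsilon(G)\;\le\;\epsilon^c(G)\;\le\;C\,\frac{\rho(G)}n.$$

*Proof.* The middle inequality holds because $J^c\le J^*$. For the complete network all four quantities vanish, so let $G$ be incomplete.

**Step 1: Upper bound for $\rho\le\sqrt n/2$.** Use the core strategy. If $b_i\le\rho^2$, then
$$\mathbb P(i\in\mathcal E_t)\overset{(a)}\le\frac n\rho\,\mathbb E\|\hat m_t^i-m_t^S\|\overset{(b)}=\frac n\rho\,\frac{\mathbb E\|\delta_t(B_i\cap S)\|}{|S\cap N_i|}\overset{(c)}\le\frac{C\sqrt{b_i}}\rho.$$
Here (a) uses (3) and the independence of $R_t$ from the current states, (b) uses $\delta_t(S)=0$, and (c) uses Lemma 3 and the fact that core agents never disagree. Thus $\mathbb P(i\in\mathcal E_t)\le C\min(1,\sqrt{b_i}/\rho)$ for all $i$, and (2) gives $\mathbb E|\mathcal E_t|\le C\rho$.

We have $m_t-m_t^S=\delta_t(D)/n$ and $|D|\le\rho^2$. Lemma 3 and (3) therefore yield $\mathbb E\|m_t-q_t\|\le C\rho/n$.

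Each state-action count of the core is within $1$ of its target. The actions in $D$ are conditionally independent, and they have the target law outside $\mathcal E_t$. Hence
$$n\,\mathbb E\|\mu_t-m_t\otimes\gamma_t^{q_t}\|\le K^2+C\sqrt{|D|}+2\,\mathbb E|\mathcal E_t|\le C\rho.$$
Lemma 2 now gives $J_G-J^c\le C\rho/n$.

**Step 2: Upper bound for $\rho>\sqrt n/2$.** Here the argument of [1], [3] suffices. Let $q_1\in\mathcal M_n$ be nearest to the initial law, and let $q_{t+1}\in\mathcal M_n$ be nearest to $\sum_{x,u}q_t(x)\gamma_t^{q_t}(u|x)P_t(\cdot|x,u,q_t)$. Each agent draws its action independently from $\gamma_t^{q_t}(\cdot|x_t^i)$.

By conditional independence, $\mathbb E\|m_1-q_1\|$ and $\mathbb E\|\mu_t-m_t\otimes\gamma_t^{q_t}\|$ are at most $C/\sqrt n$, and
$$\mathbb E\|m_{t+1}-q_{t+1}\|\le(1+K)\,\mathbb E\|m_t-q_t\|+C/\sqrt n.$$
Lemma 2 bounds the loss by $C/\sqrt n\le2C\rho/n$.

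**Step 3: A family of hard models.** Let $k=\max(1,\lfloor\rho^2/4\rfloor)$ and $r=\sqrt k$, so that $\rho/\sqrt8\le r\le\sqrt n$. Then
$$\Phi(r)\ge2k-1.\tag{6}$$
For $k=1$ this says that $G$ is incomplete. Otherwise $r\le\rho/2$, and Lemma 1 gives $\Phi(r)\ge r\rho\ge2k$.

Set $\tau=10^{-4}$ and $\eta=10^{-10}$. Consider the models with
$$\phi_\beta(y)=\frac rn\sin\Big(\frac{ny}r+\beta\Big),\qquad\beta\in[0,2\pi).$$
Suppose that $J_G-J^*\le\eta r/n$ for all $\beta$. We will contradict (6), which proves the theorem with $c=\eta/\sqrt8$.

Choose $\beta$ uniformly and independently of the states. Let $f=f_\beta$ be the function constructed in Lemma 4, which is measurable in $\beta$, and let $\bar I_B$ be the average of $I_B(f_\beta)$ over $\beta$. Modulo $2\pi$, the angle $\alpha=s/r+\beta$ is uniform and independent of the states. With $f^*=\operatorname{sgn}\sin\alpha$, Lemma 4 gives
$$\mathbb E\big[|\sin\alpha|\,\mathbb 1(f\ne f^*)\big]\le\eta,\qquad\sum_i\bar I_{B_i}\le\eta r.\tag{7}$$
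Since $\mathbb P(|\sin\alpha|\le\sqrt\eta)\le\sqrt\eta$, it follows that $\mathbb P(f\ne f^*)\le2\sqrt\eta$.

**Step 4: Sets of small influence cannot cover many agents.** Call $H$ *quiet* if $1\le|H|\le k$ and $\bar I_H\le\tau\sqrt{|H|}/r$. Let $A_0$ be the union of a maximal family of disjoint quiet sets. We claim that $|A_0|\le k-1$.

Otherwise, some subfamily has a union $A$ of size $a\in[k,2k]$. Let
$$\psi=\cos(\alpha-s_A/r),$$
which for each $\beta$ depends only on the states outside $A$. Applying Lemma 5 with $\Lambda=100$ and averaging over $\beta$, we obtain
$$\mathbb E[f\psi s_A]\le200\,\tau a/r+\sqrt{3a}/100<0.05\sqrt a.\tag{8}$$
On the other hand,
$$\mathbb E[f^*\psi s_A]\overset{(a)}=\frac2\pi\,\mathbb E\Big[s_A\sin\frac{s_A}r\Big]\overset{(b)}=\frac{2a}\pi\sin\frac1r\,\cos^{a-1}\frac1r\overset{(c)}\ge0.07\sqrt a.$$
Here (a) follows by expanding the cosine and integrating over $\alpha$, and (b) by differentiating $\mathbb E\cos(\theta s_A)=\cos^a\theta$. Inequality (c) uses $r^2\le a\le2r^2$, together with $\sin\theta\ge0.84\,\theta$ and $\cos\theta\ge e^{-\theta^2}$ on $[0,1]$.

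By the Cauchy–Schwarz inequality, replacing $f^*$ by $f$ changes this expectation by at most $2\sqrt{2a\sqrt\eta}<0.01\sqrt a$. This contradicts (8) and proves the claim.

**Step 5: Conclusion.** By maximality, no set disjoint from $A_0$ is quiet. When $B_i\setminus A_0$ is nonempty, apply this to one of its subsets of size $\min(k,|B_i\setminus A_0|)$. Monotonicity of influence gives, for all $i$,
$$\bar I_{B_i}\ge\frac\tau r\min\big(r,\sqrt{|B_i\setminus A_0|}\big).$$
Summing over $i$ and using (7), we find $\Phi(r)\le k-1+\eta k/\tau<2k-1$. This contradicts (6). ∎

**Remark 1.** The strategies in Steps 1 and 2 use no memory, and they can be made deterministic by fixing a good seed. The expression minimized in (1) is submodular in $A$, being a sum of concave functions of cardinalities. Hence $\rho$ can be approximated to any fixed relative accuracy in polynomial time [17].

**Remark 2.** The results also cover message passing. Suppose that agents may exchange arbitrary messages for $d$ rounds on a communication graph before each decision, and let $N_i$ be the ball of radius $d$ around $i$. Flooding implements the strategies above. All our lower bounds involve only the first decision, at which the knowledge of agent $i$ is a function of $\omega$ and the initial states in $N_i$. They therefore apply to every $d$-round consensus protocol.

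The hard models in Theorem 1 depend on $n$ and $G$. The next two results concern one fixed model. Call $G$ *regular* if, for some $k$, every agent observes exactly $k$ agents and is observed by exactly $k$ agents.

**Proposition 1.** *Suppose that some permutation $\pi$ satisfies $\pi(i)\in B_i$ for all $i$, as is the case for every incomplete regular network. Then, in the voting model, the certainty equivalent strategy of [1] is optimal among all admissible strategies, and*
$$J_G-J^*=\frac{\mathbb E|s|}n\sim\sqrt{\frac2{\pi n}}.$$

*Proof.* For an incomplete regular network, the bipartite graph in Lemma 1 is regular of positive degree, so it has a perfect matching.

In the deterministic problem of [1], the two constant maps $\mathcal X\to\mathcal U$ at time 1 have total cost $1$, and the other two have total cost $2$. The certainty equivalent strategy thus plays a constant first action, and its true cost is $1$.

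Under any admissible strategy, $u^i$ is independent of $x^{\pi(i)}$. Since $|\bar u-u^i|=1-u^i\bar u$,
$$\mathbb E\Big[\bar u\,\frac sn\Big]=\frac1n\sum_i\mathbb E\big[(\bar u-u^i)x^{\pi(i)}\big]\le\frac1n\sum_i\mathbb E[1-u^i\bar u]=\mathbb E[1-\bar u^2].$$
Hence $J(\mathbf g)\ge1$, whereas $J^*=1-\mathbb E|s|/n$. ∎

For example, on a ring with $n$ even, $n/2-1$ rounds of unlimited messages give no improvement at all in this model. One more round attains $J^*$.

**Theorem 2.** *In the voting model, every network satisfies*
$$10^{-4}\,\frac{\Phi(\infty)-100}{n^{3/2}}\;\le\;J_G-J^*\;\le\;C\,\frac{\Phi(\infty)}{n^{3/2}}.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *For a sequence of networks $G_n$ on $n$ agents, the following are equivalent.*

1. *$\epsilon^c(G_n)=o(1/\sqrt n)$.*
2. *$J_{G_n}-J^*=o(1/\sqrt n)$ in the voting model.*
3. *There are sets $S_n$ of $n-o(n)$ agents that all observe one another, such that $\sum_{i\notin S_n}\sqrt{|S_n\setminus N_i|}=o(n)$.*

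*Proof.* Statement 1 clearly implies 2. By Theorem 2, statement 2 implies $\Phi(\infty)=o(n)$, and then (2) with $r=\infty$ gives 3. Under 3, the choice $A=\mathbb N_n\setminus S_n$ shows that $\rho^2\le\Phi(\infty)=o(n)$, and Theorem 1 gives 1. ∎

**Corollary 2.** *Start from the complete network, and let $1\le k\le n$.*

1. *If $k$ agents can no longer be observed by the others, then $\epsilon(G)\asymp\sqrt k/n$.*
2. *If $k$ agents can no longer observe the others, then $\epsilon(G)\asymp\min(k,\sqrt n)/n$.*
3. *If each directed link is removed independently with probability $p$, where $n^2p\to\infty$, then $\epsilon(G)\asymp\min(\sqrt p,1/\sqrt n)$ with probability tending to one.*

*Proof.* We estimate $\rho$ using Lemma 1 and then apply Theorem 1.

In case 1, $\nu=k$. Taking $A$ to be the unobserved agents gives $\Phi\le k$, so $\rho=\sqrt k$.

In case 2, $\nu\le k$, so $\rho\le\min(k,\sqrt n)$. Suppose that $\rho^2\le(n-1)/2$. A minimizer $A$ for $\Phi(\rho)$ has $|A|\le\rho^2$, so each of the $k$ agents has $|B_i\setminus A|\ge\rho^2$. Then $\rho^2\ge k\rho$. Thus $\rho\ge\min(k,\sqrt{(n-1)/2})$.

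In case 3, the choice $A=\emptyset$ gives $\rho^2\le\sum_i|B_i|\le2n^2p$ with probability tending to one. For the lower bound, match $i=1,\dots,\lfloor n/2\rfloor$ in turn to an unused element of $B_i$, if one exists. Each attempt has at least $n/2$ candidates and succeeds with conditional probability at least $1-e^{-np/2}$. So $\nu$ is at least a constant times $\min(n,n^2p)$, with probability tending to one. ∎

## IV. Conclusions

For mean-field coupled Markov chains, the worst-case loss of a network relative to mean-field sharing is of order $\rho(G)/n$. The rate achieved in [1] without communication remains the best possible guarantee unless almost all agents observe one another. The direction of missing links matters: $\sqrt n$ failed receivers bring the loss back to order $1/\sqrt n$, whereas a constant fraction of transmitters must fail to do so. These statements concern worst cases over a bounded horizon, and particular models may still profit from sparse networks.

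## Appendix

### A. Proof of Lemma 3

Assume that $B\ne\emptyset$, and put $Y_t(B)=\sum_{j\in B}e_{x^j_t}$. Condition on the history up to and including the states at time $t$ and the map $R_t$. This fixes $\mathcal E_t$ and the stochastic matrix
$$\Pi_t(x,y)=\sum_u\gamma_t^{q_t}(u|x)P_t(y|x,u,m_t).$$
For $j\notin\mathcal E_t$, the next state has law $\Pi_t(x_t^j,\cdot)$. Hence the conditional mean of
$$W_t(B):=Y_{t+1}(B)-Y_t(B)\Pi_t$$
has norm at most $2|B\cap\mathcal E_t|$.

We next bound the conditional variance of coordinate $y$ of $W_t(B)$. The transitions are independent given the actions, so this variance is at most
$$|B|+\operatorname{Var}\Big(\sum_{j\in B}Z_j\Big),\qquad Z_j=P_t(y|x_t^j,u_t^j,m_t)\in[0,1].$$
Two of the $Z_j$ are independent unless both agents belong to the core and have the same state. In such a class of $k\ge2$ agents, the $Z_j$ are exchangeable, and their sum is within $K$ of a constant. Each pairwise covariance is therefore at most $K^2/(k(k-1))$. There are at most $K$ classes, so the conditional variance is at most $2|B|+K^3\le C|B|$. It follows that
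$$\mathbb E\|W_t(B)\|\le C\sqrt{|B|}+2\,\mathbb E|B\cap\mathcal E_t|.\tag{9}$$

Since $\delta_t(B)=Y_t(B)-\frac{|B|}{|S|}Y_t(S)$, we have
$$\delta_{t+1}(B)=\delta_t(B)\Pi_t+W_t(B)-\frac{|B|}{|S|}W_t(S).$$
Multiplication by $\Pi_t$ does not increase the $\ell_1$ norm. Because $S\cap\mathcal E_t=\emptyset$ and $|S|\ge3n/4$, (9) bounds the expected norm of the last term by $C|B|/\sqrt{|S|}\le2C\sqrt{|B|}$. The initial states are i.i.d., so $\mathbb E\|\delta_1(B)\|\le C\sqrt{|B|}$. Induction on $t$ finishes the proof. ∎

### B. Proof of Theorem 2

**Step 1: Lower bound.** Take $f$ from Lemma 4, and let $\tau=10^{-4}$. Let $A$ be the union of a maximal family of disjoint nonempty sets $H$ with $I_H(f)\le\tau\sqrt{|H|/n}$, and put $a=|A|$. By maximality and monotonicity,
$$I_{B_i}(f)\ge\tau\sqrt{|B_i\setminus A|/n}\quad\text{for all }i.\tag{10}$$

Suppose that $a\ge100$. Put $y=\sqrt a/10\ge1$ and $\psi=\mathbb 1(|s-s_A|\le y)$. The variable $s-s_A$ takes values in a lattice of spacing $2$, and its point masses are nonincreasing in the absolute value. By Chebyshev's inequality, the at most $3\sqrt n$ lattice points in $[-2\sqrt n,2\sqrt n]$ carry mass at least $3/4$. At least $y/2$ of them lie in $[-y,y]$, and these are the heaviest. Thus
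$$\mathbb E\psi\ge\frac y{8\sqrt n}=\frac1{80}\sqrt{\frac an}.$$

Pointwise, $|s|-fs\ge\psi\,(|s_A|-fs_A-2y)$. Hölder's inequality and $\mathbb Es_A^4\le3a^2$ give $\mathbb E|s_A|\ge\sqrt{a/3}$. Lemma 5 with $\Lambda=10$ now yields
$$\mathbb E[|s|-fs]\ge\sqrt a\,\Big(\frac1{\sqrt3}-\frac15-\frac{\sqrt3}{10}\Big)\mathbb E\psi-\frac{20\tau a}{\sqrt n}\ge\Big(\frac1{400}-20\tau\Big)\frac a{\sqrt n}=\frac{5\tau a}{\sqrt n}.$$

The left side is always nonnegative, so $\frac12\mathbb E[|s|-fs]\ge\tau(a-100)/\sqrt n$ for every $a$. Combining this with (10) and Lemma 4,
$$J_G-J^*\ge\frac\tau{n^{3/2}}\Big(a-100+\sum_i\sqrt{|B_i\setminus A|}\Big)\ge\frac{\tau\,(\Phi(\infty)-100)}{n^{3/2}}.$$

**Step 2: Upper bound.** If $\Phi(\infty)>n/4$, a constant action suffices, since it loses $\mathbb E|s|/n\le1/\sqrt n$. Otherwise, take $D$, $S$ and $b_i$ as in (2) with $r=\infty$, so that $|S|\ge3n/4$. Let agent $i$ play $u^i=\operatorname{sgn}s_{S\cap N_i}$, and put $f=\operatorname{sgn}s_S$.

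For $|H|\ge n/2$, the standard bound on binomial point masses gives $\mathbb P(|s_H|\le y)\le C(1+y)/\sqrt n$. Hence, if $1\le b_i\le n/4$,
$$\mathbb P(u^i\ne f)\le\mathbb P\big(|s_{S\cap N_i}|\le|s_{S\cap B_i}|\big)\le C\sqrt{b_i/n}.$$
The resulting bound on $\mathbb P(u^i\ne f)$ is trivial when $b_i=0$ or $b_i>n/4$. Similarly,
$$\mathbb E[|s|-fs]\le2\,\mathbb E\big[|s_D|\,\mathbb 1(|s_S|\le|s_D|)\big]\le C|D|/\sqrt n.$$

If every agent played $f$, the loss (4) would be $\mathbb E[|s|-fs]/n$. Changing one action changes the realized cost by at most $6/n$. Therefore, by (2),
$$J_G-J^*\le\frac C{n^{3/2}}\Big(|D|+\sum_i\sqrt{b_i}\Big)\le\frac{2C\,\Phi(\infty)}{n^{3/2}}.\qquad∎$$
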